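# Odd multivariate traces and the limits of quantum matrix state linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given state preparation circuits for an even number of normalized $n\times n$ matrices, the trace of their product can be estimated with a number of calls that does not depend on $n$. We ask whether the restriction to an even number comes from the known algorithms or from the input model, and show that it comes from the model. We exhibit a circuit of depth three, with one query to a classical oracle, that prepares a Hermitian matrix $A$ for which estimating $\operatorname{Tr}(A^3)$ to error $0.4$ takes $\Omega(n^{1/4})$ quantum queries. The algorithm may read and rewrite the circuit gate by gate. We then classify all operations that are linear combinations of tensor networks. Such an operation has constant cost if each of its networks is bipartite, counting the output as a vertex, and has cost $\Omega(n^{1/4})$ otherwise. In particular, multiplying three matrices is easy, while multiplying two is exponentially hard in the number of qubits.

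## 1 Introduction

In this paper we determine which basis-independent polynomial operations can be carried out efficiently on matrices given by state preparation circuits. Such a circuit for $A\in\mathbb C^{n\times n}$, with $\|A\|_F=1$, maps $|0\rangle$ to $\operatorname{vec}(A)$. Mor Yosef, Ubaru, Horesh and Avron [1] introduced a library of operations on these circuits, called quantum Matrix State Linear Algebra (qMSLA). They used it to estimate the multivariate trace
$$\operatorname{Tr}(A_1A_2\cdots A_k)$$
to error $\epsilon$ with $O(1/\epsilon)$ calls to each circuit, for even $k$.

Odd $k$ is treated in a footnote of [1], by appending the identity matrix. Since $\|I\|_F=\sqrt n$, this multiplies the cost by $\sqrt n$. The library has a second gap. It is modeled on BLAS and contains transposes, Kronecker products and matrix-vector products, but no matrix-matrix product. Can a better algorithm close these gaps? More generally, which operations can be added to qMSLA?

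A lower bound for black-box unitaries would not settle this, because qMSLA works inside its input circuits, conjugating and reordering their gates. An unconditional superpolynomial bound for ordinary circuits would separate BQP from PSPACE. We therefore give the algorithm the full gate list, let one gate query a classical oracle, and count queries.

### 1.1 Contributions

Our main technical result is that a state preparation circuit can hide the sign of its matrix. Let $A_x$ be the normalized Hermitian matrix whose Pauli coefficients are proportional to $x\in\{\pm1\}^{n^2}$. One query to $x$ prepares it exactly. We give a distribution under which $A_x$ has one eigenvalue near $3/4$ and all others near $0$. Nevertheless, $T$ controlled queries distinguish $A_x$ from $-A_x$ with advantage only $O(T^2/\sqrt n)$ (Theorem 9). Hence every odd moment beyond the first needs $\Omega(n^{1/4})$ queries (Theorem 10).

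From this we derive a dichotomy for linear combinations of tensor networks, with inputs and outputs of any order (Theorem 11). The easy operations are exactly those obtained from the construction of [1] and linear combinations. So, once linear combinations are added, qMSLA is complete for this class.

We also show that three tasks stay hard when global phases are ignored: multiplying two matrices, building a block encoding, and preparing a leading singular vector without garbage (Proposition 12). The second bears on the question in [1] of whether state preparation and block encoding are equivalent input models.

### 1.2 Related work

Lin and Shang [3] rederive the algorithm of [1] with tensor diagrams. They point out that padding with the identity is inefficient, and they handle odd $k$ when one factor is supplied as a product of two matrices. Their theorem on spectral sums is restricted to even polynomials. Our results show that some such assumption is necessary. Arad and Landau [4] contract arbitrary tensor networks, but they apply the tensors as operators, which is a different form of access.

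Mor Yosef and Avron [2] convert between state preparation and block encoding, and between the standard and Pauli bases. Our circuit uses the latter change of basis. Separations between the two kinds of input oracle are discussed in [3, Section 2]. Proposition 12 holds with access to the gates, at constant error, and for matrices whose spectral and Frobenius norms are comparable.

Few copies cannot distinguish real random states from complex ones [5, 6]. Tang, Wright and Zhandry [7] turn a statement of this kind into a fourth-root query lower bound, and show that conjugate queries defeat it. This phenomenon motivated our construction. In our model, however, conjugate queries are always available. Obfuscation with classical oracles (see [8]) is a conceivable route from black-box bounds to bounds for circuits. We do not use it.

The polynomial method [9] cannot prove Theorem 10, since $\operatorname{Tr}(A_x^3)$ is a cubic polynomial bounded by $1$ on the whole cube. Ambainis and Belovs [10] gave the first exponential gap between degree and quantum query complexity, for a different problem and by the adversary method.

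We borrow several techniques. We purify the oracle in the spirit of Zhandry [11] and use the hybrid argument [12]. Rounding Gaussian data to biased signs is familiar from Forrelation [13], and approximating a state by signs in a rotated basis appears in [14]. Isolating one network from a linear combination parallels an argument for homomorphism counts [15]. To our knowledge, the use of the Fourier–Wiener transform to reverse the sign of an oracle is new.

## 2 Preliminaries

### 2.1 Linear algebra notation

Throughout, $n=2^q$. A tensor of order $r$ is an element of $(\mathbb C^n)^{\otimes r}$, and $\|\cdot\|_F$ is its Euclidean norm. We identify a matrix with its vectorization and write $|A\rangle\!\rangle=\operatorname{vec}(A)/\|A\|_F$.

The Hermitian Pauli matrices are $P_z$, for $z\in\mathcal Z=\mathbb F_2^{2q}$. Here $P_0=I$, the others are traceless, and $P_aP_b$ is a unimodular multiple of $P_{a+b}$. Two of them either commute or anticommute. The letter $C$ denotes constants that do not depend on $n$ or on the algorithm.

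### 2.2 Circuits, queries and cost

A query to a sign string $x$ is the unitary
$$O_x=\Pi_\perp+\sum_z x_z\Pi_z .$$
Here $\Pi_z$ projects onto "control on, address $z$" and $\Pi_\perp$ onto "control off". All other gates are free. Since $O_x$ is real and diagonal, a circuit can be conjugated, transposed, inverted or controlled without extra queries.

A circuit $\mathcal U$ *prepares* a tensor $X$ if $(\langle0|\otimes I)\,\mathcal U|0\rangle=X$, where $\langle 0|$ acts on ancillas. Thus $\|X\|_F\le1$. This allows the flagged garbage produced by the matrix-vector product of [1].

*Computing a scalar* to error $\epsilon$ means estimating it to that error with probability at least $2/3$. The cost is the number of queries.

*Computing a tensor* $Y$ of positive order means making $T_0$ queries and then outputting a scale $\alpha\ge1$ and a circuit with $T_1$ queries. With probability at least $2/3$, the circuit must prepare some $Y'$ with $\|\alpha Y'-Y\|_F\le\epsilon$. The cost is the worst-case value of $T_0+\alpha(T_1+1)$. By Fact 1, the second term accounts for reading one overlap of $Y$ to constant accuracy.

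**Fact 1** (Hadamard test and amplitude estimation [16]). *The number $\langle0|\mathcal U|0\rangle$ can be estimated to error $\epsilon$, with probability $0.99$, by $O(1/\epsilon)$ controlled calls to $\mathcal U$ and $\mathcal U^*$.*

**Fact 2** (Linear combinations [17]). *If $\mathcal U_j$ prepares $X_j$ and $\sum_j|c_j|\le1$, then one controlled call to each $\mathcal U_j$ prepares $\sum_jc_jX_j$.*

The calls in Fact 2 are controlled on orthogonal states. So if each $\mathcal U_j$ makes at most one query, they can share a single query.

**Fact 3** (Nayak and Wu [18]). *Distinguishing $n$-bit strings of weight $n/2$ from those of weight $n/2-\lceil\sqrt n\rceil$ with bounded error takes $\Omega(\sqrt n)$ quantum queries.*

## 3 Network operations

Let the inputs be tensors $X_1,\dots,X_m$ of fixed positive orders.

**Definition 4.** A *network* has finitely many vertices, each labeled by some $X_\ell$ or $\overline{X_\ell}$ and carrying one numbered leg per index. It also has an output vertex $o$ with $r\ge0$ numbered legs. All legs are paired into edges, with loops and parallel edges allowed. Its value is the order-$r$ tensor obtained by multiplying the labels, equating paired indices, and summing over all indices other than those of $o$.

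A network is *bipartite* if its graph, including $o$, has no odd cycle. A loop counts as an odd cycle. Isomorphisms preserve $o$, the labels and the leg numbers. A *network operation* is a finite sum $f=\sum_Gc_GG$ of non-isomorphic networks with the same $r$, with nonzero coefficients independent of $n$.

For each $n$, networks span all maps that are polynomial in the entries and their conjugates and commute with real orthogonal changes of basis. This is Weyl's first fundamental theorem [19], which we use only as motivation. The table lists examples.

| Operation | Graph | Bipartite? |
|---|---|---|
| $A^T$, $\overline A$, $A\otimes B$ | double edges at $o$ | yes |
| $Ab$ | path | yes |
| $\operatorname{Tr}(A_1\cdots A_k)$ | cycle of length $k$ | iff $k$ is even |
| $A_1\cdots A_k$ | cycle of length $k+1$ | iff $k$ is odd |
| $\operatorname{Tr}(A^3)^2$ | two triangles | no |
| $I$, partial trace | contains a loop | no |

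The construction of [1], a Kronecker product followed by a matrix-vector product, extends to every bipartite network.

**Proposition 5.** *If all networks of $f$ are bipartite, then $f/\sum_G|c_G|$ is prepared exactly by $O(1)$ controlled calls to the input circuits and their conjugates, transposes and inverses.*

*Proof.* By Fact 2 it suffices to treat one network. Color it so that $o$ is black. Prepare the tensors of the white vertices side by side. Every edge has exactly one white end, so there is now one register per edge.

For each black vertex other than $o$, let $\mathcal U$ prepare its label $X$. Apply $\mathcal U^T$ to the registers of its edges and to fresh ancillas. Since $\langle0|\mathcal U^T(|0\rangle\otimes I)=\operatorname{vec}(X)^T$, projecting these qubits onto zero contracts them with $X$. The remaining registers are the edges at $o$, and they hold the value of the network. ∎

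## 4 Hiding the sign of a matrix in a circuit

### 4.1 The construction

For $x\in\{\pm1\}^{\mathcal Z}$ let
$$A_x=n^{-3/2}\sum_{z}x_zP_z .$$
This matrix is Hermitian, $\|A_x\|_F=1$, and $A_{-x}=-A_x$. To prepare it, apply Hadamard gates to $2q$ qubits and query $x$. Then apply to each pair of qubits the two-qubit gate $|z\rangle\mapsto\operatorname{vec}(P_z)/\sqrt2$, $z\in\mathbb F_2^2$. The circuit has depth three and leaves no garbage. Its gate list is the same for all $x$.

Let $u=(u',u'')\in\mathbb R^{2n}$ have the standard Gaussian law $\gamma$, and put $\zeta=(u'+iu'')/\sqrt2$. Let $Q_z$ be the real $2n\times2n$ matrix of $P_z$ acting on $\mathbb C^n=\mathbb R^{2n}$. For $z\ne0$ it is symmetric, orthogonal and traceless. Set $g_0=0$ and
$$g_z(u)=\frac{\zeta^*P_z\zeta}{\sqrt n}=\frac{u^TQ_zu}{2\sqrt n}\qquad(z\neq0).$$
Diagonalizing $Q_z$ writes $g_z$ as a normalized sum of $2n$ independent variables $\pm(u_i^2-1)$. So $g_z$ has mean $0$, variance $1$, and each moment bounded uniformly in $n$.

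Put $\rho=3/4$ and let $\xi$ be a standard normal variable. Fix a smooth, odd, compactly supported real function $\phi$ with
$$\max|\phi|<1,\qquad \mathbb E[\xi\phi(\xi)]=\rho .$$
It exists because $\mathbb E|\xi|=\sqrt{2/\pi}>\rho$. Let $[-R,R]$ contain its support.

The distribution $\mu$ is defined by drawing $u$, and then drawing the signs $x_z$ independently with means $\phi(g_z(u))$.

**Proposition 6.** *For $x\sim\mu$, the largest eigenvalue of $A_x$ tends to $\rho$ in probability, and the largest modulus of the other eigenvalues tends to $0$. Hence $\operatorname{Tr}(A_x^k)\to\rho^k$ in probability for every fixed $k\ge3$.*

The proof is a fourth-moment computation, given in Appendix A. In the rest of this section we show that $x$ and $-x$ are hard to tell apart. We keep $u$ in a quantum register that the algorithm cannot see, and find a unitary on that register that nearly turns one experiment into the other.

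### 4.2 Warm-up: a single quadratic form

We use standard facts about $L^2(\gamma)$ [20]. Functions may take values in a finite-dimensional Hilbert space. Let $c_i=\partial/\partial u_i$, with adjoint $c_i^*=u_i-c_i$. The number operator
$$L=\sum_ic_i^*c_i=-\Delta+u\cdot\nabla$$
multiplies Hermite polynomials of total degree $j$ by $j$. It satisfies
$$L(W\psi)=W\,L\psi+(LW)\psi-2\,\nabla W\cdot\nabla\psi. \tag{1}$$
The Fourier–Wiener transform is the unitary $F=i^L$. It fixes constants.

We work on the space $\mathcal D$ of functions $\psi$ for which $e^{-|u|^2/4}\psi$ is a Schwartz function. This space is preserved by $F$, $c_i$ and $c_i^*$, and by multiplication by smooth functions all of whose derivatives have polynomial growth.

Define a one-qubit reflection from the Pauli matrices $\sigma_X,\sigma_Z$ by
$$w(s)=\phi(s)\,\sigma_Z+\sqrt{1-\phi(s)^2}\;\sigma_X .$$
Then $w-\sigma_X$ is smooth and supported in $[-R,R]$. The next lemma says that, on functions of low degree, $F$ nearly reverses the sign of every $g_z$.

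**Lemma 7.** *For $z\in\mathcal Z$ and $\psi\in\mathcal D$, with $w$ acting on one qubit of the values of $\psi$,*
$$\|F^*w(-g_z)F\psi-w(g_z)\psi\|\le Cn^{-1/2}\|(L+1)\psi\|.$$

*Proof.* The case $z=0$ is trivial. Otherwise write $g=g_z$. Since $L$ commutes with rotations, we may assume $Q_z=\operatorname{diag}(\eta_i)$, with $\eta_i=\pm1$ and $\sum\eta_i=0$. From $u_i^2=c_i^2+c_i^{*2}+2c_i^*c_i+1$ we get
$$g=K+K^*+\frac M{\sqrt n},\qquad K=\frac1{2\sqrt n}\sum_i\eta_ic_i^2,\qquad M=\sum_i\eta_ic_i^*c_i .$$
The operator $K$ lowers the degree by two, and $M$ preserves it. Therefore $F^*KF=-K$ and $F^*MF=M$, which gives
$$h:=F^*(-g)F=g-2M/\sqrt n. \tag{2}$$

We next compare these operators with $L$. Both $M$ and $L$ are diagonal in the Hermite basis, and $\|M\psi\|\le\|L\psi\|$. By Cauchy–Schwarz,
$$\|K\psi\|^2\le\tfrac12\sum_i\|c_i^2\psi\|^2\le\|L\psi\|^2.$$
Taking adjoints degree by degree gives $\|K^*\psi\|\le\|(L+2)\psi\|$. The same bounds hold for the operator $K_+$ defined with all $\eta_i=1$. Since $|u|^2/n=2+2(K_++K_+^*)/\sqrt n+2L/n$, we also have $\|(|u|^2/n)\psi\|\le C\|(L+1)\psi\|$.

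Now $Lg=2g$, $|\nabla g|^2=|u|^2/n$ and $\nabla g\cdot\nabla=2K+M/\sqrt n$. So (1) gives
$$L(e^{i\tau g}\psi)=e^{i\tau g}\Big(L+2i\tau(K^*-K)+\tau^2\frac{|u|^2}n\Big)\psi,$$
which has norm at most $C(1+\tau^2)\|(L+1)\psi\|$. Differentiating $e^{i(\lambda-\tau)h}e^{i\tau g}\psi$ in $\tau$ and using (2), we obtain
$$\|e^{i\lambda h}\psi-e^{i\lambda g}\psi\|\le\frac{2|\lambda|}{\sqrt n}\sup_{|\tau|\le|\lambda|}\|Me^{i\tau g}\psi\|\le\frac{C(1+|\lambda|)^3}{\sqrt n}\|(L+1)\psi\| .$$
Finally, $w(s)=\sigma_X+\int\hat w(\lambda)e^{i\lambda s}d\lambda$ with $\hat w$ rapidly decreasing, and $F^*w(-g)F=w(h)$. Integrating the last bound against $\|\hat w(\lambda)\|$ proves the lemma. ∎

### 4.3 Growth of the degree

A $T$-query algorithm applies unitaries $V_0,\dots,V_T$ separated by queries, and then measures a projector $\Pi_{\rm acc}$. Let $p(x)$ be its acceptance probability.

Add one auxiliary qubit for each $z$, and let $w_z$ denote $w$ acting on qubit $z$. For $s\in\mathbb R^{\mathcal Z}$ define
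$$W(s)=\Pi_\perp+\sum_z\Pi_z\otimes w_z(s_z),\qquad \Psi_t(s)=V_tW(s)\cdots V_1W(s)V_0|0\rangle|0\rangle .$$
The $w_z(s_z)$ are commuting reflections. On their joint eigenspace with eigenvalues $x$, the unitary $W(s)$ acts as $O_x$. In the state $|0\rangle$ these eigenvalues are independent, with means $\phi(s_z)$.

Put $W_\pm(u)=W(\pm g(u))$ and $\psi_t^\pm(u)=\Psi_t(\pm g(u))$. The $\psi_t^\pm$ are unit vectors in $\mathcal D$. Since $\phi$ is odd,
$$\mathbb E_{x\sim\mu}\,p(\pm x)=\|\Pi_{\rm acc}\psi_T^\pm\|^2. \tag{3}$$

Differentiating the product directly gives $\|L\psi_t^+\|=O(t^2)$. Using $w^2=I$ we can do better.

**Lemma 8.** *If $t\le n^{1/4}$, then $\|L\psi_t^+\|\le Ct$.*

*Proof.* Write $\psi=\psi_t^+$ and $D_a=\nabla g_a\cdot\nabla$. We bound the increase caused by one query, using (1). We have
$$LW_+=\sum_{a\ne0}\Pi_a\otimes\Big(2g_aw_a'(g_a)-\frac{|u|^2}nw_a''(g_a)\Big).$$
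Its operator norm is at most $C(1+|u|^2/n)$, so $\|(LW_+)\psi\|\le C$. The cross term in (1) is $-2\sum_{a\neq0}w_a'(g_a)\Pi_aD_a\psi$, and its summands are orthogonal. As $L\psi_0^+=0$, it suffices to prove
$$\sum_{a\ne0}\int_{|g_a|\le R}\|\Pi_aD_a\psi(u)\|^2\,d\gamma\le C. \tag{4}$$

*Step 1: atypical $u$.* Let $\Omega=\{u:|u|^2\le4n,\ \max_z|g_z|\le n^{1/20}\}$. By Markov's inequality for high moments, $\gamma(\Omega^c)$ decays faster than any power of $n$. Since $|\nabla g_a\cdot\nabla g_b|\le|u|^2/n$ for all $b$, we have $\|D_a\psi(u)\|\le Ct|u|^2/n$. So $\Omega^c$ contributes $o(1)$ to (4). From now on fix $a\neq 0$ and $u\in\Omega_a=\Omega\cap\{|g_a|\le R\}$.

*Step 2: dependence on the coordinate $a$.* Because $w^2=I$,
$$\Psi_t(s)=\chi_0\otimes|0\rangle_a+\chi_1\otimes w(s_a)|0\rangle_a,$$
where $\chi_0$ and $\chi_1$ do not depend on $s_a$. The unit vectors $|0\rangle$ and $w(s_a)|0\rangle$ have inner product $\phi(s_a)$. Hence
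$$\|\Pi_a\Psi_t(s)\|^2\ge(1-\max|\phi|)\big(\|\Pi_a\chi_0\|^2+\|\Pi_a\chi_1\|^2\big).$$
It follows that, whenever $s'$ and $s$ differ only in coordinate $a$,
$$\|\Pi_a\partial_{s_a}\Psi_t(s)\|+\|\Pi_a\Psi_t(s')\|\le C\|\Pi_a\Psi_t(s)\|. \tag{5}$$

*Step 3: dependence on the other coordinates.* The flow of $D_a$ is $u_\tau=e^{\tau Q_a/\sqrt n}u$, and we take $0\le\tau\le1$. Let $b\notin\{0,a\}$. If $P_b$ anticommutes with $P_a$, then $g_b(u_\tau)$ is constant. Otherwise
$$g_b(u_\tau)=\cosh(2\tau/\sqrt n)\,g_b(u)\pm\sinh(2\tau/\sqrt n)\,g_{a+b}(u).$$
In both cases, for $1\le j\le5$, the $j$th derivative in $\tau$ has modulus at most $Cn^{1/20-j/2}\le C\delta^j$, where $\delta=n^{-9/20}$.

Let $s(\tau)$ equal $g(u_\tau)$, except that coordinate $a$ is frozen at $g_a(u)$. Put $y(\tau)=\Pi_a\Psi_t(s(\tau))$. Since $W$ is block diagonal, the $j$th derivative of $W(s(\tau))$ has norm at most $C\delta^j$. The Leibniz rule gives
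$$\|y^{(5)}(\tau)\|\le C(t\delta)^5\le C/n .$$
So $y$ is within $C/n$ of its degree-four Taylor polynomial at $0$. On polynomials of degree at most four, the derivative at $0$ is given by integration over $[0,1]$ against a fixed polynomial. Thus
$$\|y'(0)\|^2\le C\int_0^1\|y(\tau)\|^2d\tau+Cn^{-2}. \tag{6}$$

*Step 4: summation.* By the chain rule,
$$\Pi_aD_a\psi(u)=y'(0)+\frac{|u|^2}n\,\Pi_a(\partial_{s_a}\Psi_t)(g(u)).$$
Apply (6) to the first term, and apply (5) to the second term and to $y(\tau)$. This gives
$$\|\Pi_aD_a\psi(u)\|^2\le C\|\Pi_a\psi(u)\|^2+C\int_0^1\|\Pi_a\psi(u_\tau)\|^2d\tau+Cn^{-2}.$$
The map $u\mapsto u_\tau$ has determinant $1$, and on $\Omega_a$
$$|u_\tau|^2=\cosh(2\tau/\sqrt n)|u|^2+2\sqrt n\sinh(2\tau/\sqrt n)\,g_a(u)=|u|^2+O(1).$$
So it changes the Gaussian density by a bounded factor. Changing variables,
$$\int_{\Omega_a}\|\Pi_aD_a\psi(u)\|^2d\gamma\le C\|\Pi_a\psi\|^2+Cn^{-2}.$$
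There are fewer than $n^2$ indices $a$, and $\sum_a\|\Pi_a\psi\|^2\le1$. This proves (4). ∎

### 4.4 The sign is hidden

**Theorem 9.** *For every quantum algorithm with $T$ queries and acceptance probability $p$,*
$$\big|\mathbb E_{x\sim\mu}\,p(x)-\mathbb E_{x\sim\mu}\,p(-x)\big|\le CT^2/\sqrt n .$$

*Proof.* We may assume $T\le n^{1/4}$. Apply Lemma 7 to each $\Pi_z\psi_t^+$, sum the squares, and use Lemma 8. This gives
$$\|(W_-F-FW_+)\psi_t^+\|\le Cn^{-1/2}\|(L+1)\psi_t^+\|\le C(t+1)/\sqrt n .$$
The operator $F$ acts only on the variable $u$, so it commutes with each $V_t$ and with $\Pi_{\rm acc}$. Therefore
$$\psi_{t+1}^--F\psi_{t+1}^+=V_{t+1}\big[W_-(\psi_t^--F\psi_t^+)+(W_-F-FW_+)\psi_t^+\big].$$
The initial state is constant in $u$, so $\psi_0^-=F\psi_0^+$. By induction, $\|\psi_T^--F\psi_T^+\|\le CT^2/\sqrt n$. The theorem follows from (3). ∎

## 5 Lower bounds for matrix operations

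### 5.1 Odd multivariate traces

**Theorem 10.** *Fix an odd $k\ge3$ and $0<\epsilon<(3/4)^k$. Computing $\operatorname{Tr}(A_x^k)$ to error $\epsilon$ takes $\Omega(n^{1/4})$ queries.*

*Proof.* Accept when the real part of the estimate is positive. By Proposition 6, $\mathbb E\,p(x)\ge2/3-o(1)$ and $\mathbb E\,p(-x)\le1/3+o(1)$. Apply Theorem 9. ∎

### 5.2 From odd traces to all network operations

**Theorem 11.** *Let $f$ be a network operation, whose inputs are prepared by circuits with at most one query each.*

1. *If all networks of $f$ are bipartite, then $f$ can be computed to any fixed error $\epsilon>0$ at cost $O(1)$.*
2. *Otherwise there is an $\epsilon>0$, depending only on $f$, for which computing $f$ to error $\epsilon$ has cost $\Omega(n^{1/4})$.*

*Proof.* Part 1 follows from Proposition 5 and Fact 1.

For part 2, suppose first that $f$ is scalar. Let $G_0$ be one of its networks that has an odd cycle, of length $k$. Let $V$ be the set of its labeled vertices. Write $\mathbb C^n=\mathbb C^d\otimes\mathbb C^{n'}$, where $d$ is a fixed power of two that is at least the number of edges of $G_0$.

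We assign to each $v\in V$ a unit tensor $S_v$ over $\mathbb C^{n'}$. Every leg that is not on the cycle carries the basis vector $e_0$.

- If $k\ge3$, each vertex of the cycle carries $A_x$ on its two cycle legs, oriented along the cycle. The contraction is $G_0(S)=\operatorname{Tr}(A_x^k)$.
- If $k=1$, the two legs of the loop carry $\operatorname{diag}(x)/\sqrt{n'}$, where now $x\in\{\pm1\}^{n'}$. The contraction is $G_0(S)=\sum_ix_i/\sqrt{n'}$.

Each $S_v$ is prepared with at most one query. By Theorem 10 or Fact 3, estimating $G_0(S)$ to a small constant error takes $\Omega(n^{1/4})$ queries.

We now isolate $G_0$ from the other networks of $f$. Tag the edges of $G_0$ with distinct standard basis vectors of $\mathbb C^d$. Let $Y_v$ be $S_v$ with each leg tensored by the tag of its edge. For $s\in\mathbb C^V$ with $|s_v|<1/|V|$, define the inputs
$$X_\ell(s)=\sum_{v\text{ labeled }X_\ell}s_vY_v+\sum_{v\text{ labeled }\overline{X_\ell}}\overline{s_vY_v}.$$
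By Fact 2, each is prepared with one query.

The value $f(X(s))$ is a polynomial in $s$ and $\bar s$. Consider its coefficient of $\prod_{v\in V}s_v$. A network $G$ contributes one term for each label-preserving bijection from its labeled vertices to $V$. The term vanishes unless every edge of $G$ joins equal tags. Each tag occurs on exactly two legs, so the bijection must then be an isomorphism from $G$ to $G_0$. The coefficient is therefore
$$c_{G_0}\,|\operatorname{Aut}G_0|\;G_0(S).$$

Monomials in $s$ and $\bar s$ are linearly independent on any open set. So this coefficient is a linear combination of finitely many values $f(X(s))$, with points and weights independent of $n$. We compute each value, raising the success probability by taking medians. If $\epsilon$ is small enough, this estimates $G_0(S)$ to the required error with $O(1)$ runs. The scalar case follows, for any fixed success probability above $1/2$.

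Suppose now that $f$ has positive order. Replace $o$ in each network by a vertex labeled with a new input $X_0$, and add an output vertex with no legs. This defines the scalar network operation $f^+=\operatorname{vec}(X_0)^T\operatorname{vec}(f)$, which still has an odd cycle.

Let a circuit prepare $Y'$ with $\|\alpha Y'-f\|_F\le\epsilon$. By Proposition 5 and Fact 1, we can estimate $\operatorname{vec}(X_0)^T\operatorname{vec}(Y')$ to error $\epsilon/\alpha$ with $O(\alpha(T_1+1)/\epsilon)$ queries. This gives $f^+$ to error $2\epsilon$, so the scalar case applies. ∎

For example, let $P$ be a fixed polynomial with $P(0)=0$. The spectral sum $\operatorname{Tr}P(A)$ of a general square matrix can be computed to every fixed error at constant cost if and only if $P$ is even.

### 5.3 Products, block encodings and garbage

As in [1], our definition of preparation fixes the global phase. The following bounds do not depend on that convention. Let
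$$B_x=(A_x\oplus e_0e_0^T)/\sqrt2\in\mathbb C^{2n\times2n}.$$
It has unit Frobenius norm and is prepared with one query. Its spectral norm is $1/\sqrt2$ and $\|B_x^2\|_F\ge1/2$, so small norms are not the obstacle below.

**Proposition 12.** *Each of the following tasks has cost $\Omega(n^{1/4})$ if it is to be solved for all $x$.*

1. *Output a state within trace distance $1/4$ of $|B_x^2\rangle\!\rangle$. The cost is the number of queries.*
2. *With probability $2/3$, output a scale $\alpha\geq1$ and a circuit whose top left block, multiplied by $\alpha$, is within $1/10$ of $e^{i\theta}B_x$ in spectral norm for some $\theta$. The cost is $T_0+\alpha(T_1+1)$.*
3. *With probability $2/3$, output a circuit preparing a vector within $1/10$ of some leading unit singular vector of $A_x$. The cost is $T_0+T_1$.*

*Proof.* Draw $x\sim\mu$ and let the oracle be $\pm x$. In each case we recover the sign with constant advantage, so that Theorem 9 applies. Write $A=A_{\pm x}$ and $B=B_{\pm x}$. By Proposition 6,
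$$\operatorname{Tr}(B^3)\to(1\pm\rho^3)/\sqrt8,\qquad \operatorname{Tr}(B^4)\to(1+\rho^4)/4 .$$

1. One more query tests whether the output is $|B\rangle\!\rangle$. The state $|B^2\rangle\!\rangle$ passes with probability $\operatorname{Tr}(B^3)^2/\operatorname{Tr}(B^4)$. The limit exceeds $0.76$ for one sign and is below $0.13$ for the other. The gap is more than twice $1/4$.

2. Prepare $|B\rangle\!\rangle$, apply the circuit to its row register, and estimate the overlap with $|B\rangle\!\rangle$ to error $0.01/\alpha$. This gives $|\operatorname{Tr}(B^3)|$ to error $0.11$. The two limits are above $0.50$ and below $0.21$.

3. If the circuit prepares $y$, then $y^*Ay$ is within $1/5+o(1)$ of $\pm\rho$. It is a bipartite network, so $O(T_1+1)$ queries determine its sign. ∎

For these inputs, task 3 becomes easy if we may discard a register. By Proposition 5, three queries produce $|A^3\rangle\!\rangle$ with probability tending to $\rho^6$. Its row register is in the state $A^6/\operatorname{Tr}(A^6)$, which approaches the projector onto the leading singular vector. The difficulty lies in removing the garbage.

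## 6 Conclusions

Odd multivariate traces and the missing matrix product in qMSLA have the same cause, an odd cycle. Relative to a classical oracle, odd cycles are the only obstruction among network operations, and access to the gates does not remove it. Three questions remain.

- **The exponent.** For odd traces at constant error we prove $\Omega(n^{1/4})$, while padding gives $O(\sqrt n)$. We do not claim that either exponent is optimal.
- **Removing the oracle.** Is estimating $\operatorname{Tr}(A^3)$ hard for ordinary circuits under a standard assumption?
- **Promises.** Theorem 11 concerns unrestricted inputs. Under a promise such as positive semidefiniteness, the classification may differ.

## Appendix A. Proof of Proposition 6

Take at most four distinct nonzero indices $a_j$, and let $H=\sum_j\lambda_jP_{a_j}$ with $\lambda_j$ real. Then $\operatorname{Tr}H=0$, $\operatorname{Tr}H^2=n|\lambda|^2$ and $|\operatorname{Tr}H^m|\le n(2|\lambda|)^m$. For large $n$ and $|\lambda|\le n^{1/20}$,
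$$\mathbb E\,e^{i\sum_j\lambda_jg_{a_j}}=\det\Big(I-\frac{iH}{\sqrt n}\Big)^{-1}=\exp\Big(-\frac{|\lambda|^2}2+\sum_{m\ge3}\frac{i^m\operatorname{Tr}H^m}{m\,n^{m/2}}\Big). \tag{7}$$
We apply (7) to smooth compactly supported functions by Fourier inversion. The region $|\lambda|>n^{1/20}$ then contributes less than any inverse power of $n$.

*A large eigenvalue.* The right side of (7) is $e^{-|\lambda|^2/2}+O(n^{-1/3})$. Applying this to $s\phi(s)$ gives, uniformly over distinct nonzero $a$ and $b$,
$$\mathbb E[x_ag_a]=\rho+o(1),\qquad \mathbb E[x_ag_ax_bg_b]=\rho^2+o(1).$$
Also $\mathbb E[(x_ag_a)^2]=1$. By Chebyshev's inequality, $n^{-2}\sum_zx_zg_z\to\rho$ in probability. Moreover $|\zeta|^2/n\to1$ and
$$\zeta^*A_x\zeta/n=n^{-2}\sum_zx_zg_z+n^{-5/2}x_0|\zeta|^2 .$$
So the largest eigenvalue $\nu_1$ is at least $\rho-o(1)$ with probability $1-o(1)$.

*The fourth moment.* Call $(a_1,\dots,a_4)$ generic if its entries are distinct, nonzero and sum to zero. No three entries of a generic quadruple sum to zero, so $\operatorname{Tr}H^3=0$. Then (7) equals
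$$e^{-|\lambda|^2/2}\Big(1+\frac{\operatorname{Tr}H^4}{4n^2}\Big)+O(n^{-5/4}).$$
Comparing Taylor coefficients in (7) shows that the coefficient of $\lambda_1\lambda_2\lambda_3\lambda_4$ in $\operatorname{Tr}H^4/(4n^2)$ is $\mathbb E\prod_jg_{a_j}$.

Write $\phi(s)=\int\hat\phi(\lambda)e^{i\lambda s}d\lambda$. Since $\hat\phi$ is odd, only that monomial survives integration against $\prod_j\hat\phi(\lambda_j)$. Also $\int i\lambda\hat\phi(\lambda)e^{-\lambda^2/2}d\lambda=\mathbb E\phi'(\xi)=\rho$. Hence
$$\mathbb E\prod_jx_{a_j}=\rho^4\,\mathbb E\prod_jg_{a_j}+O(n^{-5/4}). \tag{8}$$

Let
$$\Gamma=n^{-3/2}\sum_zg_zP_z=\frac{\zeta\zeta^*}n-\frac{|\zeta|^2}{n^2}I,$$
so that $\mathbb E\operatorname{Tr}\Gamma^4\to1$. Expand $\operatorname{Tr}A_x^4$ and $\operatorname{Tr}\Gamma^4$ in the Pauli basis. Only the $n^6$ quadruples with sum zero contribute, each with a weight of modulus $n^{-5}$. Of these, $O(n^4)$ are not generic, and they contribute $O(1/n)$ to either expectation. By (8),
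$$\mathbb E\operatorname{Tr}A_x^4=\rho^4\,\mathbb E\operatorname{Tr}\Gamma^4+O(n^{-1/4})=\rho^4+o(1).$$

*Conclusion.* Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $A_x$. The first part gives $\mathbb E(\rho^4-\nu_1^4)_+\to0$. The fourth moment then forces
$$\mathbb E(\nu_1^4-\rho^4)_++\mathbb E\sum_{i\ge2}\nu_i^4\to0 .$$
So $\nu_1\to\rho$ and $\max_{i\ge2}|\nu_i|\to0$ in probability. Since $\sum_i\nu_i^2=1$, for $k\ge3$ we have $|\operatorname{Tr}A_x^k-\nu_1^k|\le\max_{i\ge2}|\nu_i|^{k-2}\to0$. ∎
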